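\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\s}{\sigma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\vskip.4cm}

\begin{document}
\begin{center}
{\sc\Large Crystallization in Translation-Invariant\\ Random Energy Models\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1cm

\begin{abstract}
\noindent
We draw a Gaussian table of random energies once and use it everywhere on $\Z^d$. This gives a translation-invariant interaction of finite range, and we ask whether it crystallizes. For Ising spins in $d\ge2$, with a table indexed by the patterns in a cube of side $R$, we prove that the translation-invariant ground state is unique and periodic with probability tending to one as $R\to\infty$. For nearest-neighbour interactions with $q$ states in $d\ge3$, with an independent table for each direction, we prove the same as $q\to\infty$. In this second model the unit cell has volume of order $(\ln q)^{1/(2d-3)}$, the rescaled period lattice becomes Haar distributed, and the ground state energy has Fr\'echet fluctuations. We also compute its pressure with vanishing error, and show that its crystalline order persists to a temperature strictly above the freezing point of the random energy model.
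\end{abstract}
\newpage

\section{Introduction}

The random energy model (REM) and its hierarchical version, the GREM \cite{D,DG}, are the simplest systems that freeze because their entropy runs out. Giardin\`a and Starr \cite{GS} obtained their pressure from matching variational bounds, and suggested that such bounds could serve for non-hierarchical models like those of \cite{BK}. A non-hierarchical model of finite range is obtained by placing a table of random energies on each bond, or each cube, of a lattice \cite{CFP,AB}. If the tables are independent, the upper bound of \cite{GS} carries over. If the \emph{same} table is used everywhere it fails, because a configuration can repeat a favourable entry. Campellone, Franz and Parisi \cite{CFP} considered this translation-invariant version in one dimension.

With a single table there is no disorder in space. We have an ordinary interaction of finite range, chosen at random, and the question becomes the crystal problem \cite{Ra,BL}: why should energy minimizers be periodic? They need not be. Special interactions of finite range have only non-periodic ground states \cite{Be}, and some have non-periodic Gibbs states \cite{MT}. In spaces of interactions of infinite range, non-periodicity is even generic in the sense of Baire (see \cite{Ra}). Proofs of crystallization usually treat particular models, or classes of models with a geometric hypothesis; see \cite{BL} and, for a recent example, \cite{BHW}.

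Less is known about typical interactions. In one dimension, periodic minimizers are generic among Lipschitz potentials \cite{Co}, and the ground state of a random nearest-neighbour table is a cycle of minimum mean weight \cite{MW,DSW}. In higher dimensions the closest result we know is due to McGoff and Pavlov \cite{MP}. They showed that a random system of hard constraints of large range is unlikely to have solutions without having a periodic one. This does not decide which configuration minimizes an energy, since an energy weighs each pattern by its frequency.

In this paper we prove that crystallization is typical in two Gaussian ensembles. For Ising spins with large range, in every $d\ge2$, the translation-invariant ground state is with high probability a single periodic orbit, and we identify its limit law. For nearest-neighbour interactions with many states, in every $d\ge3$, the same holds. There the unit cell grows with the number of states, and we find the joint limit law of its volume, shape and energy. We also treat the second model at all temperatures. On cooling, its pressure follows Derrida's formula until the crystal takes over, just before the entropy of the disordered phase would vanish. Kauzmann \cite{K} proposed that crystallization is what spares a liquid this entropy crisis. Here the equilibrium version of that statement holds for most interactions.

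The mechanism is simple to describe. A given long period has only a small chance of beating the REM ground state energy, but for $d\ge2$ there are enough period lattices that some of them do. The difficulty is to exclude all non-periodic competitors. Once we fix which entries of the table a configuration repeats, we have a non-hierarchical GREM. We bound it along the chain of levels given by the frequencies, in the spirit of \cite{BK,GS}. The new step is to show that the ways of repeating carry negligible entropy at every level. Describing a pattern by its repeats is an idea we take from \cite{MP}.

The paper is organized as follows. Section 2 treats the ground state of the Ising model. Section 3 contains the analysis of the nearest-neighbour model and states what it leaves open. A counting lemma is proved in the Appendix. Throughout, $C$ and $c$ are positive constants that depend only on $d$, and ``w.h.p.'' means with probability tending to one. A \emph{ground state} is a translation-invariant probability measure on configurations that minimizes the mean energy per site. The \emph{gain} is minus the energy. Neighbourhoods are taken in the sup-norm.

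\section{Ising spins with a long range}

Let $d\ge2$ and $\Delta=\{0,\dots,R-1\}^d$. A \emph{block} is an element of $\{\pm1\}^\Delta$. The block of a configuration $\s$ at position $x$ is $\s[x]=(\s_{x+p})_{p\in\Delta}$. Given independent standard Gaussians $g(a)$, one for each block $a$, the formal Hamiltonian is
\begin{equation}\label{HR}
H(\s)=-\sum_{x\in\Z^d}g(\s[x]).
\end{equation}
Equivalently, $g(a)=2^{-|\Delta|/2}\sum_{A\subseteq\Delta}J_A\prod_{p\in A}a_p$ with independent standard Gaussians $J_A$. Up to normalization this is the spin representation of the REM used in \cite{GS}, and (\ref{HR}) is the sum of its translates.

In this section $\theta=\sqrt{2\ln2}$, the maximal gain per site of the REM. An \emph{orbit} $X$ is the set of translates of a periodic configuration. We write $n(X)$ for its cardinality and $u(X)$ for its gain per site.

\begin{theorem}\label{thm:ising}
Let $d\ge2$, and attach an independent standard Gaussian $G_X$ to each orbit. Almost surely $G_X/\sqrt{n(X)}$ has a unique maximizer $X_\infty$, and the maximum $u_\infty$ exceeds $\theta$.

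As $R\to\infty$, w.h.p.\ the model (\ref{HR}) has exactly one ground state, which is the uniform measure on an orbit $X_*$. The pair $(X_*,u(X_*))$ converges in law to $(X_\infty,u_\infty)$.
\end{theorem}

Call an orbit \emph{short} if it has a period of length at most $R^{1/3}$ along each axis. Two configurations from short orbits that agree on a cube of side $R^{2/3}$ coincide. Hence a short orbit $X$ has $n(X)$ distinct blocks, and different short orbits share none.

\subsection{Upper bound}

Put $L=\ln R$. Fix a cube $W$ of side $\ell=\lceil RL\rceil$, and let $W^+$ be its $R$-neighbourhood. Given $\s$, let $w_a$ be the number of $x\in W$ with $\s[x]=a$. For a set $F$ of blocks, $g(F)=\sum_{a\in F}g(a)$. We start with a rough estimate.

\begin{lemma}\label{lem:rough}
W.h.p., $\sum_aw_a\,g(a)^2\le R^dL^C$ for every $\s$.
\end{lemma}

\begin{proof}
List the blocks that occur by decreasing $w_a$. Say that $x'\in W$ precedes $x\in W$ if $\s[x']$ comes earlier in the list than $\s[x]$, or if the two blocks are equal and $x'$ is lexicographically larger than $x$.

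A dyadic box is a product of dyadic intervals of length at most $R$. Split $x+\Delta$, by a fixed rule, into at most $CL^d$ dyadic boxes. We encode $\s[x]$ by writing $x$ and then treating each box in turn. If the box lies in $x'+\Delta$ for some $x'$ preceding $x$, we write $x'$ and the place of $\s[x']$ in the list. Otherwise we write its spins. No box is written out for two different $x$, and each site lies in at most $CL^d$ boxes. So the lengths of these codes add up to at most $R^dL^C$. If $c_a\ge L$ is the length of the shortest code among the occurrences of $a$, then $\sum_aw_ac_a\le R^dL^C$.

The set $\{a:w_a\ge k\}$ can be recovered from the shortest codes of its elements. Indeed, each reference points to an earlier block, or to lexicographically earlier spins of the same block. A string of $m$ bits thus determines at most one set $F$, with $|F|\le m$, and
\[
\P\Big\{\sum_{a\in F}g(a)^2>8m\Big\}\le2^{|F|/2}e^{-2m}.
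\]
A union bound over all strings of length $m\ge L$ shows that w.h.p.\ $\sum_{w_a\ge k}g(a)^2\le8\sum_{w_a\ge k}c_a$ for all $\s$ and $k$. Now sum over $k$.
\end{proof}

For an orbit $X$, let $u_X$ be the maximum of $\theta$ and of $u(X')$ over the short orbits $X'\ne X$. Call a position $x$ \emph{bad} if $\s[x]$ is not a block of $X$, and let $B$ be the set of bad positions.

\begin{proposition}\label{prop:window}
W.h.p., for every orbit $X$ with $n(X)\le L$ and every $\s$,
\begin{equation}\label{window}
\sum_{x\in B\cap W}g(\s[x])\le u_X\,|B\cap W^+|+R^{d-c}.
\end{equation}
\end{proposition}

\begin{proof}
Let $r=\lfloor R^{1-1/(8d)}\rfloor$. Take a discrete torus $\T$ whose side is a multiple of $r$ between $2\ell$ and $3\ell$. Copy the spins of $W+\Delta$ into $\T$, and fill the other sites with a third symbol, the blank. Divide $\T$ into cubic \emph{cells} of side $r$. For a cell $Q$, let $Q^+$ be the $2dr$-neighbourhood of $Q+\Delta$, and put
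\[
T(Q)=\{t\in\T:\ \s_{z+t}=\s_z\text{ for all }z\in Q^+\}.
\]
Let $W_k$ be the union of the cells with $|T(Q)|\ge k$, and let $F_k$ be the set of blocks at the positions of $W_k\cap B\cap W$. Let $\tilde w_a$ be the number of $k\ge1$ with $a\in F_k$. If $a$ occurs at $x\in Q$, it occurs at every point of $x+T(Q)$. Hence $\tilde w_a\le w_a$.

\emph{Step 1: replacing $w$ by $\tilde w$.} Let $w(x)$ be the number of occurrences in $\T$ of the pattern on $x+\Delta$. Define $w^+(x)$ in the same way for the $(2d+1)r$-neighbourhood of $x+\Delta$. Then $w^+(x)\le|T(Q)|$ for $x\in Q$. Summing over the blocks that occur in $B\cap W$, we get
\[
\sum_a(w_a-\tilde w_a)\le\sum_{x\in\T}\Big(1-\frac{w^+(x)}{w(x)}\Big)\le\sum_{x\in\T}\ln\frac{w(x)}{w^+(x)}=|\T|\,(S^+-S),
\]
where $S$ and $S^+$ are the entropies of the two patterns at a uniform position. By stationarity and strong subadditivity, the entropy of a box is concave in each side length. Therefore $S^+-S\le C(r/R)S\le CLr/R$. By Lemma \ref{lem:rough} and Cauchy--Schwarz, the left side of (\ref{window}) is at most $\sum_kg(F_k)+R^{d-c}$.

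\emph{Step 2: a short description of the repeats.} For cells $Q,Q'$ with $T(Q)\cap Q'\neq\emptyset$, choose $t_0,\dots,t_m$ in this set so that the $t_i-t_0$ generate the same subgroup of $\Z^d$ as all its differences. We can take $m\le CL$, since each new generator either raises the rank or at least halves the covolume. Let $\sim$ be the equivalence relation on $\T$ generated by $z\sim z+t_i$ for $z\in Q^+$, over all pairs $Q,Q'$. Then $\s$ is constant on its classes. We claim that
\begin{equation}\label{class}
z\sim z+t\qquad\text{for all }z\in Q+\Delta,\ t\in T(Q).
\end{equation}
Write $t-t_0$ as a sum of vectors $\pm(t_i-t_0)$. The Steinitz lemma \cite{GrS} says that vectors of norm at most $r$ in $\R^d$ with sum zero can be ordered so that all partial sums have norm at most $dr$. Apply it after adjoining $t_0-t$, and rotate the order so that this vector comes last. We obtain a path from $z$ to $z+t-t_0$ that stays in $Q^+$. Consecutive points of this path are equivalent, and (\ref{class}) follows.

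Call a site \emph{pinned} if it is blank, or if the non-blank spins of its cell agree with a configuration of $X$. Call a class \emph{free} if it contains no pinned site. Let $\rho_k$ be the number of free classes that meet $W_k+\Delta$. There are at most $R^{1/8}L^C$ cells. So the orbit $X$, the relation $\sim$, the pinned sites with their spins, and $W_k$ are described by $M=R^{1/4}L^C$ bits. Given these data, $\rho_k$ further bits determine $F_k$.

\emph{Step 3: bounds for each level.} We have $\E\,e^{\theta g(F)-\theta^2|F|/2}=1$ and $\ln2=\theta^2/2$. A union bound over the descriptions shows that w.h.p., for all $X$, $\s$ and $k$,
\begin{equation}\label{low}
g(F_k)\le\tfrac\theta2\big(|F_k|+\rho_k\big)+M .
\end{equation}
We use this for $k\le k_0=\lceil|\T|R^{-1/3}\rceil$. If $|T(Q)|>k_0$, then along each axis two elements of $T(Q)$ lie on a common line within distance $R^{1/3}$. The pattern on $Q^+$ then has these periods. Since $r\ge R^{1/3}$, for $k>k_0$ the set $F_k$ consists of all the blocks of some short orbits other than $X$. Thus
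\begin{equation}\label{high}
g(F_k)\le u_X|F_k|\qquad(k>k_0).
\end{equation}

\emph{Step 4: adding the levels.} Let $h$ be a central site of $\Delta$, and put $Y=(B\cap W^+)+h$. If $z$ is not pinned, the block at $z-h$ covers the cell of $z$, so $z-h$ is bad. Hence every free class lies in $Y$.

By (\ref{class}), each $a\in F_{k_0+1}$ has $\tilde w_a$ occurrences $x$ whose centres $x+h$ lie in one class. Let $Y_0\subseteq Y$ be the set of all these centres. Then $|Y_0|=k_0|F_{k_0+1}|+J$, where $J=\sum_{k>k_0}|F_k|$. At most $|F_{k_0+1}|$ classes meet $Y_0$. By (\ref{class}) again, a class counted in $\rho_k$ has at least $k$ sites. Therefore
\[
\sum_{k\le k_0}\rho_k\le k_0|F_{k_0+1}|+|Y\setminus Y_0|=|Y|-J .
\]
Also $\sum_{k\le k_0}|F_k|\le|Y|-J$. With (\ref{low}) and (\ref{high}) we conclude that
\[
\sum_kg(F_k)\le\theta(|Y|-J)+u_XJ+Mk_0\le u_X|Y|+R^{d-c}.
\]
\end{proof}

\subsection{Lower bound}

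The lower bound comes from periodic configurations, and it is here that we need $d\ge2$. We now prove Theorem \ref{thm:ising}.

\medskip
\begin{proof}
By the Hermite normal form, $\Z^d$ has between $n^{d-1}$ and $n^C$ subgroups of index $n$. Each is the exact period lattice of at least $2^n-n2^{n/2}$ configurations. For large $n$, the number of orbits of size $n$ therefore lies between $cn^{d-2}2^n$ and $n^C2^n$. Since $\P\{G_X>\theta\sqrt n\}\ge c\,2^{-n}n^{-1/2}$, the expected number of orbits with $G_X/\sqrt{n(X)}>\theta$ is infinite. With $\theta+\epsilon$ in place of $\theta$ it is finite. The Borel--Cantelli lemmas give the first assertion, and also a positive gap below the maximum.

The gains of the short orbits have the same joint law as the corresponding $G_X/\sqrt{n(X)}$. Let $X_*$ be the best short orbit, with size $n_*$ and gain $u_*$. Then $(X_*,u_*)$ has the stated limit, and $u_*-u_{X_*}$ converges in law to a positive variable. In particular $n_*$ and the values of $g$ on the blocks of $X_*$ are tight.

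Let $\nu$ be any translation-invariant measure, and let $b$ be the $\nu$-probability that the origin is bad for $X_*$. Two configurations of $X_*$ that agree on a cube of side $n_*$ coincide. So the block at a bad position contains a cube of side $n_*+1$ whose pattern does not occur in $X_*$. It follows that every bad position lies in a cube of side at least $R/2$ of bad positions. This has two consequences.

First, $|B\cap W^+|\ge(R/2)^d$ whenever $B\cap W\ne\emptyset$. Averaging (\ref{window}) shows that the bad positions contribute at most $(u_{X_*}+o(1))\,b$ to the mean gain.

Second, a good position is adjacent to a bad one with probability at most $Cb/R$. Adjacent good blocks belong to the same configuration of $X_*$, so the frequencies of the $n_*$ good blocks differ by at most $Cn_*b/R$. The good positions thus contribute at most $u_*(1-b)+o(1)\,b$.

The mean gain of $\nu$ is therefore at most $u_*-(u_*-u_{X_*}-o(1))\,b$, where $o(1)$ tends to zero in probability, uniformly in $\nu$. W.h.p.\ every ground state has $b=0$, and so is the uniform measure on $X_*$.
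\end{proof}

\section{The nearest-neighbour model}

In Section 2 the best crystal beat the REM by a fixed amount. For nearest-neighbour interactions its advantage tends to zero, and we need sharper bounds.

\subsection{Set-up and results}

Let $d\ge3$. Each site carries one of $q$ \emph{colours}. An \emph{arrow} is a triple $e=(i,a,b)$, where $1\le i\le d$ and $a,b$ are colours. In a configuration $\s$, the bond $(x,x+{\bf e}_i)$ carries the arrow $(i,\s_x,\s_{x+{\bf e}_i})$. Given independent standard Gaussians $g(e)$, one for each arrow, put
\begin{equation}\label{Hq}
H(\s)=-\sum_{x\in\Z^d}\sum_{i=1}^dg(i,\s_x,\s_{x+{\bf e}_i}).\end{equation}
The pressure $P(\beta)=\lim|\Lambda|^{-1}\ln Z_\Lambda(\beta)$, taken along cubes, is a random function. We let $q\to\infty$ after the thermodynamic limit. From now on
\[
\theta=\sqrt{2\ln q/d},\qquad\lambda=\ln\theta,\qquad\delta=\lambda^3/\theta .
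\]
The REM with the same entropy and variance per site freezes at $\beta=\theta$. Its pressure is
\[
\Q(\beta)=\tfrac d2(\theta^2+\beta^2)\quad(\beta\le\theta),\qquad\Q(\beta)=d\theta\beta\quad(\beta\ge\theta).
\]
For a set $F$ of arrows we write $g(F)=\sum_{e\in F}g(e)$.

\begin{definition}
Let $\cL\subseteq\Z^d$ be a subgroup of finite index $n$, and let $\s$ be such that $\s_x=\s_y$ exactly when $x-y\in\cL$. The set $X$ of the $dn$ arrows of $\s$ is a \emph{crystal}. Its size is $n(X)=n$, its gain is $u(X)=g(X)/n$, and its excess is $\xi(X)=\theta\,(u(X)-d\theta)$. Its shape is the lattice $n^{-1/d}\cL$, a point of $SL_d(\R)/SL_d(\Z)$.
\end{definition}

The configurations that use only arrows of $X$ are the $n$ translates of $\s$, and any two of them differ at every site. Let $X_*$ be the crystal with the largest gain. Denote its size, gain and excess by $n_*,u_*,\xi_*$, and its configurations by $\s^1,\dots,\s^{n_*}$. Put
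\[
\alpha=d-\tfrac32,\qquad c_d=\zeta(2)\cdots\zeta(d),\qquad n_q=\Big(\frac{\sqrt{2\pi d}\,\theta}{c_d\,\Gamma(\alpha)}\Big)^{1/\alpha}.
\]
Thus $n_q$ has order $(\ln q)^{1/(2d-3)}$, and $n_q\le C\theta^{2/3}$.

\begin{theorem}\label{thm:ground}
Let $d\ge3$. As $q\to\infty$, w.h.p.\ the only ground state of (\ref{Hq}) is the uniform measure on $\s^1,\dots,\s^{n_*}$. Its energy per site is $-d\theta-\xi_*/\theta$.

The variables $n_q\xi_*$, $n_*\xi_*$ and the shape of $X_*$ converge jointly in law to independent limits. The first limit has distribution function $\exp(-t^{-\alpha})$, $t>0$. The second has the Gamma law of parameter $\alpha+1$. The third has the Haar probability law.
\end{theorem}

When $\xi_*>0$, let $\beta_m$ be the solution of $\Q(\beta)=\beta u_*$ in $(0,\theta)$. Put $\omega=\lambda^4\sqrt{n_q}/\theta$. By Theorem \ref{thm:ground}, in probability,
\[
\theta-\beta_m\sim\sqrt{2\xi_*/d},\qquad\omega/(\theta-\beta_m)\to0 .
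\]
The entropy per site is $s(\beta)=P(\beta)-\beta P'(\beta)$, with either one-sided derivative.

\begin{theorem}\label{thm:temp}
Let $d\ge3$. As $q\to\infty$, the following hold w.h.p.
\begin{itemize}
\item[(i)] For every $\beta\ge0$, $\;|P(\beta)-\max\{\Q(\beta),\beta u_*\}|\le C\delta$.
\item[(ii)] For every $\beta\ge\beta_m+\omega$ there are Gibbs states $\mu^1,\dots,\mu^{n_*}$ with $\mu^j(\s_x\ne\s^j_x)\le q^{-c}$ for all $x$. Moreover $s(\beta)\le q^{-c}$.
\item[(iii)] For every $\beta\le\beta_m-\omega$, in every translation-invariant Gibbs state, the mean fraction of bonds carrying an arrow of $X_*$ is at most $C\lambda^{-3/4}$. Moreover $s(\beta_m-\omega)=(1+o(1))\,\theta\sqrt{2d\xi_*}$, which tends to infinity.
\end{itemize}
\end{theorem}

\begin{remark}
Translation symmetry is thus broken at inverse temperatures strictly below $\theta$, and the entropy is lost within a window of width $2\omega$. We do not prove that it is lost in a single jump, nor that the Gibbs state in (iii) is unique. We also leave $d=2$ open for this model. There the natural scale of the excess is $\theta^{-2}$, which is smaller than our error $\delta$.
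\end{remark}

\begin{remark}
The independence of the $d$ tables matters. With a common table, a constant configuration would gain about $d\sqrt{2\ln q}$ per site and beat the REM already at leading order.
\end{remark}

\subsection{Upper bound}

Let $B$ be a finite nonempty set of $N$ bonds, and let $V$ be the set of their endpoints. A \emph{loose end} is a site of $V$ together with an incident bond that is not in $B$. The sites that have a loose end are the \emph{boundary sites}. The number of loose ends is $\partial=2d|V|-2N$, so that
\begin{equation}\label{sites}
|V|\ln q=\tfrac12\theta^2N+\tfrac14\theta^2\partial .
\end{equation}
The set $B$ is determined by its loose ends, and it has at most $\partial$ connected components.

For a colouring $\s$ of $V$, let $w_a$ count the sites of colour $a$, and let $w_e$ count the bonds of $B$ that carry $e$. Put
\[
g(B,\s)=\sum_ew_e\,g(e)=\sum_{k\ge1}g(F_k),\qquad F_k=\{e:w_e\ge k\}.
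\]
A \emph{slot} is a pair $(a,\pm i)$, and the arrow $(i,a,b)$ occupies the slots $(a,+i)$ and $(b,-i)$. The \emph{defect} of $\s$ is
\[
D=\sum_{\text{slots }(a,s)}\Big(w_a-\max_{e\text{ in }(a,s)}w_e\Big).
\]
It measures how far a colour is from determining its neighbours. Clearly $D\ge\partial\ge1$.

Put $\ell=\lceil\theta^3\rceil$ and $K=d\ell^d$, so that $\ln K\le C\lambda$. We prove two bounds for $N\le K$. The first is rough, but it shows that defects are expensive.

\begin{lemma}\label{lem:coarse}
There is an event $\G$, of probability at least $1-1/\theta$, on which $\max_e|g(e)|\le C\theta$ and, for all $\beta\in[0,\theta]$ and all $B$ with $N\le K$,
\[
\ln\sum_\s e^{\beta g(B,\s)+\theta D/4}\le\frac Nd\,\Q(\beta)+C\lambda^2N+\theta^2\partial .
\]
\end{lemma}

\begin{proof}
Let $v(F)$ be the number of colours in a set $F$ of arrows, and put
\[
\Phi(F)=\tfrac12(1-\theta^{-2})\sum_{e\in F}g(e)^2-v(F)\ln q-A\lambda|F| .
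\]
There are at most $q^v(dv^2)^m$ sets with $m$ arrows and $v$ colours, and $\E\exp(\frac12(1-\theta^{-2})g(e)^2)=\theta$. For a large constant $A$, the sum $\sum_{1\le|F|\le K}e^{\Phi(F)}$ therefore has mean at most $1/\theta$. Let $\G$ be the event that this sum is at most $1$. On $\G$ we have $\Phi(F)\le0$ for $|F|\le K$, which gives the bound on $|g(e)|$.

Put $\eta=1/\theta$, and integrate $\Phi(\{e:w_e^{1-\eta}>t\})$ over $t>0$. The range $t<1$ gives $\Phi(F_1)$, and the rest is nonpositive. Since $w_e\le w_a$ whenever $a$ is an end of $e$,
\[
\tfrac12(1-\theta^{-2})\sum_ew_e^{1-\eta}g(e)^2\le\Phi(F_1)+\ln q\sum_aw_a^{1-\eta}+A\lambda N .
\]
The inequality $xy\le(x^2+y^2)/2$, applied to each $\beta w_eg(e)$, now yields
\[
\beta g(B,\s)\le\Phi(F_1)+\frac{d\theta^2}2\sum_aw_a^{1-\eta}+\frac{\beta^2}2\sum_ew_e^{1+\eta}+C\lambda N .
\]
We expand $w^{\pm\eta}\le1\pm\eta\ln w+\eta^2\ln^2w$ and use $\beta\le\theta$. The two sums then contribute at most
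\[
|V|\ln q+\frac{\beta^2}2N+C\lambda^2N-\frac\theta4\sum_{(a,s)}\Big(w_a\ln w_a-\sum_{e\text{ in }(a,s)}w_e\ln w_e\Big).
\]
The term of a slot is at least $\sum_ew_e\ln(w_a/w_e)\ge\sum_ew_e(1-w_e/w_a)\ge\sum_ew_e-\max_ew_e$. So the sum over slots is at least $D-\partial$. Finally, use (\ref{sites}) and sum over $\s$, noting that each $F_1$ arises from at most $(2K)^{2N}$ colourings.
\end{proof}

For the second bound we count the sets of arrows that are close to being crystals. A set of arrows is \emph{simple} if it occupies each slot at most once. It then defines partial injections $T_1,\dots,T_d$ on the colours, by $T_ia=b$ for each of its arrows $(i,a,b)$. A colour $a$ is \emph{flat} if $T_i^sT_j^ta$ and $T_j^tT_i^sa$ are defined and equal for all $i,j$ and $s,t=\pm1$. For any set $F$ of arrows put
\[
\kappa(F)=\min_{F'\subseteq F\text{ simple}}\Big(|F\setminus F'|+\#\{\text{colours of $F$ that are not flat for }F'\}\Big).
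\]
We regard $F$ as a graph on its colours, with ${\rm comp}(F)$ components. The function $\kappa$ is additive over components, and a connected $F$ has $\kappa(F)=0$ exactly when it is a crystal. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:count}
Up to renaming the colours, at most $K^{Ck}$ nonempty sets $F$ satisfy $|F|\le K$ and $\kappa(F)+{\rm comp}(F)\le k$.
\end{lemma}

\begin{lemma}\label{lem:defect}
Let $N\le K$. Every colouring satisfies $\sum_k\kappa(F_k)\le CD$. At most $K^{CD}$ colourings of $V$ have given $F_1$ and $D$.
\end{lemma}

\begin{proof}
Call $e=(i,a,b)$ \emph{dominant} if $w_e>\frac12\max(w_a,w_b)$. The dominant arrows form a simple set. In a slot $(a,s)$, the arrows with $w_e\le w_a/2$ have total weight at most twice the term of that slot in $D$. So at most $2D$ bonds carry non-dominant arrows.

Call a site \emph{regular} if every bond incident to it, or to one of its nearest neighbours, lies in $B$ and carries a dominant arrow. All but $CD$ sites of $V$ are regular. Suppose the colour $a$ occurs at $r_a$ regular sites. The same arrows surround each of them, so these arrows have $w_e\ge r_a$. Hence $a$ is flat for the dominant part of $F_k$ when $k\le r_a$. It does not appear in $F_k$ when $k>w_a$. Thus $\sum_k\kappa(F_k)\le2D+\sum_a(w_a-r_a)\le CD$.

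Given $F_1$, specify its non-dominant arrows. Specify also the sites $x\in V$ for which the bond $(x-{\bf e}_1,x)$ is absent or non-dominant, and their colours. There are at most $K^{CD}$ choices, and they determine $\s$ along each row.
\end{proof}

Let $X$ be empty, or a crystal with $n(X)\le\theta$. Let $U$ be a set of boundary sites of $B$. A colouring is \emph{admissible} if no bond of $B$ carries an arrow of $X$, and every site of $U$ has a colour of $X$. We write $\sum^{X,U}$ for sums over admissible colourings, and we put
\[
p_X(\beta)=\max\Big\{\Q(\beta),\ \beta\max_{X'\ne X}u(X')\Big\}.
\]

\begin{lemma}\label{lem:fine}
There is an event $\G_X$, of probability at least $1-1/\theta$ and independent of $(g(e))_{e\in X}$, on which, for all $\beta\in[0,\theta]$, all $B$ with $N\le K$, and all $U$,
\[
\ln{\sum}^{X,U}e^{\beta g(B,\s)-C_1\lambda D}\le\frac Nd\,p_X(\beta)+\Big(\frac\partial{2d}-|U|\Big)\ln q .
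\]
Here $C_1$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $v_0(F)$ count the colours of $F$ that belong to $X$, and let $v_1(F)$ count the others. Put
\[
\Psi_\beta(F)=\beta g(F)-\tfrac12\beta^2|F|-v_1(F)\ln q-A\lambda\big(\kappa(F)+v_0(F)+{\rm comp}(F)\big).
\]
An isomorphism class contains at most $(2K\theta)^{v_0}q^{v_1}$ sets with given $v_0$ and $v_1$. By splitting according to whether $g(F)/|F|$ lies below, in, or above $[0,\theta]$, we find
\[
\E\sup_{0\le\beta\le\theta}e^{\beta g(F)-\beta^2|F|/2}\le2+\theta\sqrt{|F|}.
\]
Consider $\sum_F\sup_\beta e^{\Psi_\beta(F)}$, over the nonempty $F$ disjoint from $X$ with $|F|\le K$. By Lemma \ref{lem:count} its mean is at most $1/\theta$ if $A$ is large. Let $\G_X$ be the event that it is at most $1$.

On $\G_X$, every connected $F$ in this sum satisfies
\[
\beta g(F)\le\frac{\beta^2}2|F|+v_1(F)\ln q+2A\lambda\big(\kappa(F)+v_0(F)\big)+\frac{|F|}d\,(p_X-\Q).
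\]
If $\kappa(F)+v_0(F)\ge1$, this follows from $\Psi_\beta(F)\le0$. Otherwise $F$ is a crystal different from $X$ with $v_1(F)=|F|/d$, and it follows from the definition of $p_X$.

Apply this to the components of $F_k$ for $k\ge2$. For $F_1$ use the definition of $\Psi_\beta$, together with ${\rm comp}(F_1)\le\partial\le D$. Let $f\le|V|-|U|$ be the number of sites whose colour is not in $X$. Then $\sum_kv_1(F_k)\le f$ and $\sum_kv_0(F_k)\le|V|-f$. Since $2A\lambda\le\ln q$ and $|U|\le D$, Lemma \ref{lem:defect} gives
\[
\beta g(B,\s)\le\Psi_\beta(F_1)+\frac{\beta^2}2N+(|V|-|U|)\ln q+\frac Nd\,(p_X-\Q)+C\lambda D .
\]
We insert (\ref{sites}) and sum over $\s$, using the second part of Lemma \ref{lem:defect}.
\end{proof}

\begin{proposition}\label{prop:upper}
On $\G\cap\G_X$, for all $\beta\in[0,\theta]$, all finite $B$ and all $U$,
\[
\ln{\sum}^{X,U}e^{\beta g(B,\s)}\le\frac Nd\,p_X(\beta)+\Big(\frac\partial{2d}-|U|\Big)\ln q+C\delta N+C\lambda\theta\,\partial .
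\]
\end{proposition}

\begin{proof}
First let $N\le K$. Choose $t$ with $t\theta/4=(1-t)C_1\lambda$, so that $t\le C\lambda/\theta$. By H\"older's inequality the left side is at most $t$ times the bound of Lemma \ref{lem:coarse} plus $1-t$ times that of Lemma \ref{lem:fine}. The first bound exceeds the second by at most $C\lambda^2N+C\theta^2\partial$, which proves the claim.

In general, tile $\Z^d$ by cubes of side $\ell$, and assign the bond $(x,x+{\bf e}_i)$ to the cube of $x$. This splits $B$ into sets of at most $K$ bonds, and the sum is at most the product of their sums. For some shift of the tiling, the number of loose ends grows by at most $CN/\ell$. The resulting error is at most $C\theta^2N/\ell\le C\delta N$.
\end{proof}

Taking $X=U=\emptyset$ and letting $B$ be the bonds of a large cube, we obtain w.h.p.
\begin{equation}\label{Pupper}
P(\beta)\le\max\{\Q(\beta),\beta u_*\}+C\delta\qquad(0\le\beta\le\theta).
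\end{equation}

\subsection{Lower bound}

Trivially $P(\beta)\ge\beta u_*$. To find the law of $u_*$ we use a classical fact \cite{Si,Sc}: the number of subgroups of $\Z^d$ of index at most $T$ is asymptotic to $c_dT^d/d$, and their shapes equidistribute with respect to Haar measure. Call a crystal \emph{tame} if $|g(e)-\theta|\le\lambda$ for all its arrows.

\begin{proposition}\label{prop:poisson}
Fix $t_0>0$, and consider the crystals with $n_q\xi(X)\ge t_0$. Their expected number is bounded, and w.h.p.\ they are all tame. The points $(n(X)/n_q,\ n_q\xi(X),\ \text{shape of }X)$ converge in law to a Poisson process on $\{t\ge t_0\}$ with intensity
\begin{equation}\label{intensity}
\Gamma(\alpha)^{-1}\,v^\alpha e^{-vt}\,dv\,dt\otimes{\rm Haar}.
\end{equation}
\end{proposition}

\begin{proof}
A subgroup of index $n$ gives $(q)_n/n$ crystals, where $(q)_n=q(q-1)\cdots(q-n+1)$. For each of them $g(X)$ is Gaussian with variance $dn$. Their expected number with excess in $d\xi$ is therefore
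\[
\frac{(q)_n}{q^n}\;\frac1{\theta\sqrt{2\pi dn}}\;\exp\Big(-n\xi-\frac{n\xi^2}{2d\theta^2}\Big)\,d\xi .
\]
Summing over subgroups gives (\ref{intensity}) as the limiting intensity on compact ranges of $(v,t)$. Also, the expected number with $n\in[m,2m]$ and $n_q\xi\ge t$ is at most $C(m/n_q)^\alpha e^{-tm/n_q}$. Summing over dyadic $m$ bounds the expected total, and allows us to restrict to a compact range.

In such a range, given $g(X)$, each $g(e)$ with $e\in X$ is Gaussian with mean $\theta+o(1)$ and variance at most $1$. So $X$ fails to be tame with conditional probability $O(n_qe^{-\lambda^2/3})=o(1)$.

It remains to compute the factorial moments of the tame crystals. Tuples with disjoint colours are independent and give the Poisson moments in the limit. Suppose instead that two distinct crystals of a tuple share a colour, and that the tuple has $m=O(n_q)$ colours in all. Each colour has an outgoing arrow in each direction. If these arrows were all unique, the two crystals would coincide. So the tuple has at least $dm+1$ arrows. There are at most $q^me^{O(\lambda n_q)}$ such tuples, and each is tame with probability at most
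\[
e^{-(dm+1)(\theta-\lambda)^2/2}\le q^{-m}\,e^{-\theta^2/2+O(\theta\lambda n_q)} .
\]
Since $\lambda n_q=o(\theta)$, their contribution vanishes.
\end{proof}

The $t$-marginal of (\ref{intensity}) is $\alpha t^{-\alpha-1}dt$. Given $t$, the product $vt$ has the Gamma law of parameter $\alpha+1$. This proves the limit law in Theorem \ref{thm:ground}.

The other lower bound is a truncated second moment estimate.

\begin{proposition}\label{prop:liquid}
W.h.p., $P(\beta)\ge\Q(\beta)-C/\theta$ for all $\beta\in[0,\theta]$.
\end{proposition}

\begin{proof}
For $\beta\ge\theta-\theta^{-1/2}$ this follows from $P(\beta)\ge\beta u_*$ and $\xi_*>0$. So fix $0<\beta\le\theta-\theta^{-1/2}$. Let $B_0$ be the set of bonds in a cube of side $\ell$. For an injective colouring $\s$ of the cube and $B\subseteq B_0$, put $Y_\s(B)=\exp(\beta g(B,\s)-\beta^2N/2)$. Let $E_\s$ be the event that
\[
Y_\s(B)\le q^{|V|}e^{-\theta^2\partial/8}\qquad\text{for every nonempty }B\subseteq B_0 .
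\]
Under the law tilted by $Y_\s(B_0)$, the variable $\ln Y_\s(B)$ is Gaussian with mean $\beta^2N/2$ and variance $\beta^2N$. By (\ref{sites}), a violation requires a deviation of at least $\sqrt\theta N/2+\theta^2\partial/8$. This has probability at most $e^{-\sqrt\theta\,\partial/8}$. At most $e^{C\lambda\partial}$ sets $B\subseteq B_0$ have $\partial$ loose ends. So the average $\bar Y$ of $Y_\s(B_0)1_{E_\s}$ over injective $\s$ satisfies $\E\bar Y\ge1-e^{-c\sqrt\theta}$.

For a second injective colouring $\s'$, let $B$ be the set of bonds whose arrow in $\s$ also occurs in $\s'$. Integrating out the other arrows of $\s'$ gives
\[
\E\big[Y_\s(B_0)1_{E_\s}Y_{\s'}(B_0)\big]\le q^{|V|}e^{-\theta^2\partial/8},
\]
with the bound $1$ if $B$ is empty. Each component of $B$ reappears in $\s'$ as a translate. So the fraction of $\s'$ that give a nonempty $B$ is at most $2\ell^{d\partial}q^{-|V|}$. Hence $\E\bar Y^2\le1+q^{-c}$, and $\bar Y\ge1/2$ with probability at least $1-e^{-c\sqrt\theta}$.

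Now tile $\Z^d$ by such cubes. On $\G$, the bonds between cubes cost at most $C\theta^2/\ell\le C/\theta$ per site. This proves the bound at $\beta$. It holds simultaneously on a grid of mesh $\theta^{-2}$, and both $P$ and $\Q$ are $C\theta$-Lipschitz.
\end{proof}

Together with (\ref{Pupper}), this proves Theorem \ref{thm:temp}(i) for $\beta\le\theta$.

\subsection{Low temperature region}

Let $\xi_2$ be the second largest excess. By Proposition \ref{prop:poisson}, w.h.p.\ $X_*$ is tame and
\begin{equation}\label{typical}
n_*\le\lambda n_q,\qquad\lambda^{-1/2}\le n_q\xi_*\le\lambda,\qquad n_q(\xi_*-\xi_2)\ge1/\lambda .
\end{equation}
The event $\G_{X_*}$ also holds w.h.p. Indeed, by the independence in Lemma \ref{lem:fine}, the expected number of crystals with $n(X)\le\theta$ and $n_q\xi(X)\ge t_0$ for which $\G_X$ fails is $O(1/\theta)$. We work from now on with all these events, and with those of the previous subsections.

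Put $h(\beta)=\Q(\beta)-\beta u_*$. On $[0,\theta]$ it equals $\frac d2(\theta-\beta)^2-\beta\xi_*/\theta$, so it decreases and vanishes at $\beta_m$. By (\ref{typical}),
\begin{equation}\label{gap}
|h(\beta)|\ge c\lambda^{3/4}\delta\qquad\text{if }|\beta-\beta_m|\ge\omega/2 .
\end{equation}

We first normalize the interaction. The numbers $g(e)-u_*/d$, $e\in X_*$, add up to zero. The incidence graph between the arrows and the colours of $X_*$ is connected, and its edges are the slots. Route these numbers along a spanning tree of it. This gives a function $\psi$ on slots, zero outside $X_*$, such that $\sum_s\psi(a,s)=0$ for each colour $a$, and such that
\[
\tilde g(i,a,b)=g(i,a,b)-u_*/d-\psi(a,+i)-\psi(b,-i)
\]
vanishes on $X_*$. Moreover $\max|\psi|\le C\lambda n_*=o(\theta)$. In a sum over bonds, the terms in $\psi$ cancel except at loose ends. So $\tilde g$ has the same Gibbs states and ground states as $g$, and its pressure is $P(\beta)-\beta u_*$.

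Call a bond \emph{bad} if its arrow is not in $X_*$. Let $\tilde Z(B)$ be the sum of $e^{\beta\tilde g(B,\s)}$ over the configurations whose set of bad bonds is a given finite nonempty $B$. Such a configuration is determined by its colours on $V$, and all its boundary sites have colours of $X_*$. There are at least $\partial/(2d-1)$ boundary sites. Taking $U$ to be all of them in Proposition \ref{prop:upper}, we get, for $\beta\le\theta$,
\begin{equation}\label{pre}
\ln\tilde Z(B)\le\frac Nd\big(p_{X_*}(\beta)-\beta u_*\big)+C\delta N-c\theta^2\partial .
\end{equation}
With (\ref{typical}) and (\ref{gap}), this yields the Peierls estimate
\begin{equation}\label{peierls}
\tilde Z(B)\le e^{-\delta N-c\theta^2\partial}\qquad\text{for }\beta\ge\beta_m+\omega/2 .
\end{equation}
The range $\beta>\theta$ is included because each term of $\tilde Z(B)$ is at most $1$ at $\beta=\theta$, and therefore decreases with $\beta$.

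We can now finish the proof of Theorem \ref{thm:ground}.

\medskip
\begin{proof}
By (\ref{peierls}) at $\beta=\theta$, every finite perturbation of $\s^1$ has $\tilde g(B,\s)\le-\delta N/\theta$. Take a sample of a translation-invariant measure $\nu$ in a large cube, paste it into $\s^1$, and let the cube grow. If $\nu$ has $b$ bad bonds per site, its mean gain is at most $u_*-\delta b/\theta$. A ground state thus has $b=0$, and is the uniform measure on the $\s^j$.
\end{proof}

For Theorem \ref{thm:temp} we use the standard contour representation of Pirogov--Sinai theory; see \cite{Za} and \cite[Section 7.3]{FV}. The cost per unit volume in (\ref{peierls}) is small, so we check the convergence directly.

\medskip
\begin{proof}
Call two sites adjacent if their sup-distance is $1$. A site is \emph{incorrect} if the cube of radius $1$ around it contains a bad bond. A \emph{contour} $\gamma$ is a configuration whose set $\Gamma$ of incorrect sites is finite, nonempty and connected. On each component of $\Gamma^c$ it equals some $\s^j$, and $j$ is the label of that component. The type of $\gamma$ is the label of the infinite component. Its weight is $\rho(\gamma)=e^{\beta\tilde g(B,\gamma)}$, where $B$ is its set of bad bonds. Note that $|\Gamma|\le3^dN$.

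Let $\beta\ge\beta_m+\omega/2$. Suppose $0\in\Gamma$, and explore $\Gamma$ from the origin by a fixed rule. At each site record the bad bonds in the cube of radius $2$. The records determine $B$. A record consists of all the bonds of its cube, unless the cube contains a boundary site, and this happens at most $5^d\partial$ times. Since $\partial\ge1$ and $\delta N\ge2|\Gamma|/\theta$, (\ref{peierls}) gives
\begin{equation}\label{sum}
\sum_{\gamma:\,0\in\Gamma}\rho(\gamma)e^{|\Gamma|/\theta}\le q^{-c}\sum_{m\ge1}e^{-m/\theta}(1+q^{-c})^m\le q^{-c/2}=:\epsilon .
\end{equation}

Let $A$ be finite with connected complement. Let $Z^j(A)$ be the partition function of $\tilde g$ over the configurations that equal $\s^j$ on $A^c$ and have no incorrect site in or adjacent to $A^c$. The contour representation reads
\begin{equation}\label{polymer}
Z^j(A)=\sum\prod_\gamma\hat\rho(\gamma),\qquad\hat\rho(\gamma)=\rho(\gamma)\prod_{A'}\frac{Z^{j(A')}(A')}{Z^j(A')} .
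\end{equation}
The sum is over families of contours of type $j$ whose sets $\Gamma$ are at distance at least $2$ from each other and from $A^c$. The second product is over the finite components $A'$ of $\Gamma^c$, with labels $j(A')$. A given $\gamma$ occurs as an external contour with probability at most $\hat\rho(\gamma)$.

We claim that $\hat\rho(\gamma)\le\rho(\gamma)e^{|\Gamma|/(2\theta)}$, by induction on the diameter of $\Gamma$. By translation invariance, $Z^{j(A')}(A')=Z^j(A'+z)$ for some $z$ with $|z|_1\le n_*$. The contours in $A'+z$ have smaller diameter than $\Gamma$. Separating those that are not allowed in $A'$, and using (\ref{sum}) and (\ref{polymer}), we get
\[
Z^j(A'+z)\le Z^j(A')\exp\big(3^d\epsilon\,|(A'+z)\setminus A'|\big).
\]
The cardinalities in the exponent add up, over all $A'$, to at most $2dn_*|\Gamma|$. Since $n_*\epsilon=o(1/\theta)$, the claim follows.

If $\s_x\ne\s_x^j$, some external contour contains or surrounds $x$. In a cube with boundary condition $\s^j$, this has probability at most $\sum_{\gamma:0\in\Gamma}|\Gamma|\rho(\gamma)e^{|\Gamma|/(2\theta)}\le2\theta\epsilon$. Subsequential limits along cubes give the states $\mu^j$. By (\ref{polymer}) we also have
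\[
0\le P(\beta)-\beta u_*\le\epsilon\qquad\text{for all }\beta\ge\beta_m+\omega/2 .
\]
This completes the proof of (i). By convexity it gives $s(\beta)\le C\epsilon\theta/\omega$ for $\beta\ge\beta_m+\omega$, which completes the proof of (ii).

Finally let $\beta\le\beta_m-\omega$, so that $p_{X_*}(\beta)=\Q(\beta)$. Modify $\beta\tilde g$ by subtracting $h(\beta)/d$ on every arrow outside $X_*$. Sum (\ref{pre}) over all $B$ in a cube, recalling that $B$ is determined by its loose ends. We find that the modified pressure is at most $C\delta$. Let $r$ be the mean fraction of bonds with arrows in $X_*$, in a translation-invariant Gibbs state of the original model. The Gibbs variational principle gives
\[
P(\beta)-\beta u_*-(1-r)h(\beta)\le C\delta .
\]
By (i) and (\ref{gap}), $r\le C\delta/h(\beta)\le C\lambda^{-3/4}$. At $\beta=\beta_m-\omega$, (i) and convexity give $P'(\beta)=d\beta+O(\omega+\delta/\omega)$. By (\ref{typical}) the error is $o(\theta-\beta_m)$. Hence $s(\beta)=(1+o(1))\,d\theta(\theta-\beta_m)$, which proves (iii).
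\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:count}: Counting nearly flat graphs}

Take a simple $F'\subseteq F$ that attains $\kappa(F)$. There are at most $2K$ colours, so the arrows of $F\setminus F'$ account for at most $K^{Ck}$ choices. It remains to describe the partial injections $T_1,\dots,T_d$ of $F'$ on the colours of $F$. They have at most $k$ non-flat colours and at most $k$ components.

A \emph{$j$-orbit} is a component of the graph formed by $T_1,\dots,T_j$, and a $0$-orbit is a single colour. Call it flat if all its colours are flat. On a flat $j$-orbit the maps $T_1,\dots,T_j$ are commuting permutations. So the orbit is a torus $\Z^j/\cL$, and by the Hermite normal form there are at most $K^C$ choices for $\cL$. For $i>j$, the maps $T_i^{\pm1}$ send it bijectively onto $j$-orbits and commute with $T_1,\dots,T_j$ on it.

For a flat colour, let $j$ be the largest index for which its $j$-orbit is flat. If $j=d$, this orbit is a whole component, and there are at most $k$ of these tori. If $j<d$, apply $T_{j+1}$ and its inverse repeatedly to the orbit. In both directions we must reach a $j$-orbit that is not flat, since otherwise the $(j+1)$-orbit would be flat. The flat orbits in between form a \emph{tube} $(\Z^j/\cL)\times\{1,\dots,m\}$. The tori and tubes partition the flat colours. A tube is determined by $j$ and by any non-flat colour in the orbit that follows it, so there are at most $dk$ tubes.

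List the tori, the tubes with their data $(j,\cL,m)$, and the non-flat colours. This gives each colour a name. Mark one colour in the last layer of each tube, and mark every non-flat colour. For each marked colour, record its images under $T_1,\dots,T_d$, where they exist. Altogether there are at most $K^{Ck}$ possibilities.

These data determine $T_i$, by induction on $i$. On the tori, and on tubes with $j\ge i$, the map $T_i$ is given by the coordinates. The same holds on tubes with $j=i-1$, except on the last layer. Now take a colour in such a last layer, or in a tube with $j<i-1$. It is reached from the marked colour by a word in $T_1^{\pm1},\dots,T_{i-1}^{\pm1}$ that stays in the tube. By flatness, $T_i$ commutes with each step of this word. So the image of the colour is obtained by applying the same word to the recorded image of the marked colour. This proves the lemma.

\end{document}
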